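# Online Price Competition under Generalized Linear Demands: The Optimal Dependence on the Number of Sellers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sellers who repeatedly post prices and privately observe their own demand, which follows a generalized linear model with a known link and unknown price sensitivities. For markets whose best-response operator is a Euclidean contraction, Bracale et al. (2025) state an individual regret bound of $O(N^2\sqrt T\log T)$ and ask whether the factor $N^2$ is necessary. We show that no power of $N$ is necessary. We propose a decentralized policy, NB-BR, with three guarantees. (i) Under the same assumptions, the expected regret of the *worst-off* seller is $O(\sqrt{T\log N}+T^{1/3}\log^6N)$. (ii) If the price constraints do not bind, or more generally if the unprojected best responses contract, each seller has regret $O(\sqrt T+T^{1/3}\log^6N)$. (iii) The posted prices converge to the Nash equilibrium with mean squared error $O(N/\sqrt t)$. Lower bounds show that all three leading terms are optimal up to constants, even for a planner who sees every seller's demand.

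## 1 Introduction

A seller who learns its demand curve in a competitive market does so while its rivals are learning theirs. Their estimation errors move their prices, and those prices move its optimal price. On large platforms it is therefore important to know how the cost of learning grows with the number of sellers.

Bracale et al. (2025) study this problem for generalized linear demands. They assume strongly concave revenues and a best-response operator that contracts in the Euclidean norm. Their main theorem bounds each seller's regret, and the cumulative squared distance to the Nash equilibrium (NE), by $O(N^2\sqrt T\log T)$. Two issues remain:

1. The regret bound is informative only when $T$ exceeds $N^4$. Its authors leave open whether $\Omega(N^2\sqrt T)$ regret is unavoidable.
2. The equilibrium guarantee concerns a time average. It gives no rate for the prices posted in a given round.

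We resolve both. The optimal dependence on $N$ is *at most $\sqrt{\log N}$* once $T$ exceeds a power of $\log N$, and it is compatible with *round-by-round convergence* to the NE.

### 1.1 Related Literature and Main Idea

**Demand learning under competition.** For linear demand, Li et al. (2026) obtain regret of the optimal order $\sqrt T$ and convergence to the NE. Wu and Zeevi (2026) obtain $O(\sqrt T\log T)$ regret with decaying exploration in diagonally dominant linear markets. For unknown $s$-concave links, Bracale et al. (2026) prove regret $\widetilde O(N^{3/2}T^{5/7})$. Light and Wang (2026) prove mean squared price error $\widetilde O(T^{-1/2})$ for batched local experiments.

Closest in spirit is Li and Mehrotra (2025), whose learners use only their own data, as ours do. Under a tâtonnement stability condition, they obtain a convergence rate with constants independent of $N$, and regret $O(T^{2/3}\log T)$ with noisy feedback. We know of no earlier $\sqrt T$ regret bound with subpolynomial dependence on $N$ under Euclidean contraction.

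**Monopoly pricing and inexact best responses.** Occasional test prices, and $\sqrt T$ lower bounds based on an uninformative price, go back to Broder and Rusmevichientong (2012); see also Keskin and Zeevi (2014). We use both ideas. Chai et al. (2024) obtain dimension-free regret for a monopolist with $d$ covariates when $T>d^4$. Inexact best-response schemes under contraction are studied by Lei et al. (2017).

**Main idea: two nested bands of inaction.** Bounding one seller's regret by the squared distance of the whole price vector to the NE loses a factor $N$. Bounding that distance coordinatewise is also problematic, since a Euclidean contraction can concentrate many small errors on one seller (Example 2.5). We instead control each seller's distance to its *current best response*.

A seller moves only to the nearest point of a band around its estimated best response, and widens the band by the estimation error at each step. The errors are then absorbed coordinate by coordinate, and the distance to the bands contracts geometrically. This update is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). Absorbing bounded errors in this way is familiar from dead zones in adaptive control (Peterson and Narendra, 1982) and from soft thresholding (Donoho, 1995).

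With one band, the analysis loses logarithmic factors, because a seller may be far from its best response throughout a long measurement. We add a wider band, maintained by short measurements, that prevents this. The key step is to show that enforcing the wide band does not slow the contraction toward the narrow one.

### 1.2 Contributions

**(1) Optimal regret for the worst-off seller.** Under the assumptions of Bracale et al. (2025), we replace $N^2\sqrt T\log T$ by $\sqrt{T\log N}+T^{1/3}\log^6N$. The bound holds for the expected *maximum* of the sellers' regrets, and its leading term is optimal for that criterion. Binding price constraints and correlated demands are allowed.

**(2) A leading term free of $N$.** If the unprojected best responses contract, each seller's regret is $O(\sqrt T+T^{1/3}\log^6N)$. To leading order, a seller in a large market learns as cheaply as a monopolist.

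**(3) Convergence of the posted prices.** We prove a rate $O(N/\sqrt t)$ at every round after a polylogarithmic start-up period. The resulting cumulative rate $N\sqrt T$ is optimal.

**Notation.** Let $[N]=\{1,\dots,N\}$, with $N\ge2$, and let $\Pi_I$ be the projection onto an interval $I$. Absolute values, positive parts, inequalities and subtraction of a scalar act on vectors coordinatewise. The symbols $C$ and $\lesssim$ refer to constants that depend only on the number $\kappa$ in (3). Logarithms are natural.

**Organization of the paper.** Section 2 gives the model and Section 3 the policy. Section 4 states the upper and lower bounds and outlines the argument. Section 5 discusses limitations. The appendices contain the full proofs.

## 2 Problem Setting

We use the model of Bracale et al. (2025). In round $t$, the sellers simultaneously post prices $p_i^{(t)}\in\mathcal P_i=[\underline p_i,\bar p_i]\subset[0,\infty)$. Write $\mathcal P=\prod_i\mathcal P_i$ and $D_i=\bar p_i-\underline p_i>0$. Seller $i$ then privately observes a demand $y_i^{(t)}$.

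Conditionally on the past, on the sellers' private randomization and on $\mathbf p^{(t)}=\mathbf p$, this demand has density
$$\exp\{y\,u_i(\mathbf p)-b_i(u_i(\mathbf p))\},\qquad u_i(\mathbf p)=\langle\boldsymbol\theta_i,\mathbf p\rangle=v_i(\mathbf p)-\beta_ip_i,\qquad v_i(\mathbf p)=\langle\boldsymbol\gamma_i,\mathbf p_{-i}\rangle,\tag{1}$$
with respect to a reference measure. Here $b_i:\mathbb R\to\mathbb R$ is the log-partition function. The mean demand is $\mu_i(u_i(\mathbf p))$, where $\mu_i=b_i'$. Demands in the same round may be arbitrarily dependent. Logistic purchases and linear Gaussian demands are examples.

**Assumption 2.1** (Parameter space). The unknown $\boldsymbol\theta_i$ lies in a compact convex set $\Theta_i$, on which $0<\underline\beta_i\le\beta_i\le\bar\beta_i$. Seller $i$ knows $\Theta_i$ and the interval $\mathcal U_i=\{\langle\boldsymbol\theta,\mathbf p\rangle:\boldsymbol\theta\in\Theta_i,\ \mathbf p\in\mathcal P\}$.

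**Assumption 2.2** (Link). Seller $i$ knows $\mu_i$. On $\mathcal U_i$ we have $0\le\mu_i\le B_i$ and $\mu_i'\ge c_{\mu_i}>0$. On $\mathbb R$ we have $\mu_i'\le L_{\mu_i}$.

### 2.1 Regret and Nash equilibrium

Let $\operatorname{rev}_i(p_i|\mathbf p_{-i})=p_i\mu_i(u_i(\mathbf p))$. Define
$$h_i(v,\beta)=\operatorname*{argmax}_{p\in\mathcal P_i}\ p\,\mu_i(v-\beta p),$$
taking the smallest maximizer in case of ties. The best-response operator $\boldsymbol\Gamma$ has coordinates $\Gamma_i(\mathbf p)=h_i(v_i(\mathbf p),\beta_i)$. Put
$$\operatorname{gap}_i(\mathbf p)=\operatorname{rev}_i(\Gamma_i(\mathbf p)|\mathbf p_{-i})-\operatorname{rev}_i(p_i|\mathbf p_{-i})\ge0,$$
and
$$R_i(T)=\sum_{t=1}^T\operatorname{gap}_i(\mathbf p^{(t)}),\qquad\operatorname{Reg}_i(T)=\mathbb E\,R_i(T),\qquad\operatorname{Reg}_{\max}(T)=\mathbb E\max_iR_i(T).\tag{2}$$
The criterion of Bracale et al. (2025) is $\operatorname{Reg}_i(T)$, which is at most $\operatorname{Reg}_{\max}(T)$.

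**Assumption 2.3** (Concavity and contraction). For all $i$ and $\mathbf p_{-i}$, the function $\operatorname{rev}_i(\cdot|\mathbf p_{-i})$ is $\xi_i$-strongly concave on $\mathcal P_i$. For some $L<1$, we have $\|\boldsymbol\Gamma(\mathbf p)-\boldsymbol\Gamma(\mathbf p')\|_2\le L\|\mathbf p-\mathbf p'\|_2$ on $\mathcal P$.

To isolate the dependence on $N$ and $T$, fix $\kappa\ge2$ such that, for every $i$,
$$\bar p_i,\ \ D_i^{-1},\ \ \bar\beta_i,\ \ \underline\beta_i^{-1},\ \ B_i,\ \ c_{\mu_i}^{-1},\ \ L_{\mu_i},\ \ \xi_i^{-1},\ \ (1-L)^{-1}\ \le\ \kappa.\tag{3}$$
The unique NE is the fixed point $\mathbf p^\star$ of $\boldsymbol\Gamma$. By contraction,
$$\|\mathbf p-\mathbf p^\star\|_2\le\kappa\|\mathbf p-\boldsymbol\Gamma(\mathbf p)\|_2.\tag{4}$$

Assumptions 2.1–2.3 are those of Bracale et al. (2025). The next one is needed only for part (b) of Theorem 4.1.

**Assumption 2.4** (Unprojected contraction). There are closed intervals $\mathcal Q_i$, with $\mathcal P_i\subseteq\mathcal Q_i\subseteq[-\kappa,\kappa]$, such that for every $\mathbf p\in\mathcal P$ the function $\operatorname{rev}_i(\cdot|\mathbf p_{-i})$ is $\xi_i$-strongly concave on $\mathcal Q_i$ and has a stationary point $\widetilde\Gamma_i(\mathbf p)\in\mathcal Q_i$. The map $\widetilde{\boldsymbol\Gamma}$ is $L$-Lipschitz on $\mathcal P$ in the Euclidean norm.

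If best responses always satisfy the first-order condition, this follows from Assumption 2.3 with $\mathcal Q_i=\mathcal P_i$. For linear demand it holds, after enlarging $\kappa$, whenever the matrix with zero diagonal and off-diagonal entries $\gamma_{ij}/(2\beta_i)$ has spectral norm at most $L$.

**Example 2.5** (Concentration of errors). Place the sellers on a complete 16-ary tree of depth $m$, with $\mathcal P_i=[0.9,1.1]$. A leaf has mean demand $2-\beta p_i$. Any other seller has mean demand $\frac14\sum_{j\text{ child of }i}p_j-p_i-2$, so its unprojected best response is $\frac18\sum_jp_j-1$. Distinct sellers have disjoint sets of children, so $L=1/2$. Yet changing $1/\beta$ from $1$ to $1+\varepsilon$ moves the root's equilibrium price by $\min\{2^m\varepsilon,0.1\}$, and $2^m$ is of order $N^{1/4}$.

## 3 Algorithm

The policy has two integer parameters: a large constant $A$ and an exploration level $\ell\in\{1,\lceil\log N\rceil\}$. It runs in epochs. In epoch $k$, set
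$$\begin{gathered}w=2^{-k/2},\qquad\Lambda=k+\lceil\log N\rceil,\qquad K=A\Lambda,\qquad W=\min\{Aw,1/A\},\\ \epsilon=w/\Lambda,\qquad\zeta=w^{2/3},\qquad\sigma=(K+2)\zeta,\qquad\rho_j=3j\sigma.\end{gathered}\tag{5}$$
We add a subscript $k$ when the epoch matters. Each seller enters the epoch with an estimate $\widehat\beta_i$ of its own-price sensitivity. It never estimates $\boldsymbol\gamma_i$.

**Probes.** Let $\phi_i=\mu_i^{-1}\circ\Pi_{\mu_i(\mathcal U_i)}$, which is $\kappa$-Lipschitz. In $\mathrm{Probe}(x_i,\delta)$, seller $i$ posts $x_i$ for $\lceil A\Lambda/\delta^2\rceil$ rounds and records its average demand $\bar y_i$. It computes
$$\widehat u_i=\phi_i(\bar y_i),\qquad\widehat v_i=\widehat u_i+\widehat\beta_ix_i,\qquad\widehat p_i=h_i(\widehat v_i,\widehat\beta_i),\qquad a_i=\Pi_i^W\widehat p_i,\tag{6}$$
where $\Pi_i^W$ projects onto $[\underline p_i+W,\bar p_i-W]$. The probe returns the *target* $a_i$. It is *long* if $\delta=\epsilon$ and *short* if $\delta=\zeta$.

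**Band updates.** Let $S_\tau(x,a)=\Pi_{[a-\tau,a+\tau]}(x)$. This point lies between $x$ and $a$, so all prices below are feasible. It is 1-Lipschitz in $a$, and $|S_\tau(x,a)-x|=(|a-x|-\tau)_+$.

**Holding and testing.** The epoch ends with $\ell2^k$ windows of $2^k$ rounds each. In each window, seller $i$ privately and independently draws an ordered pair of distinct rounds uniformly at random. It *tests* the price $\underline p_i$ in the first and $\bar p_i$ in the second. In all other rounds it posts a fixed price $\pi_i$. If $Y_i^-$ and $Y_i^+$ are its average demands in the lower and upper tests, its next estimate is
$$\widehat\beta_i=\Pi_{[\underline\beta_i,\bar\beta_i]}\left(\frac{\phi_i(Y_i^-)-\phi_i(Y_i^+)}{D_i}\right).\tag{7}$$

---

**Algorithm 1: NB-BR (Nested-Band Best Response)** for seller $i$, with the index $i$ suppressed

**Input:** $N$, $A$, $\ell$, and the seller's own $\mathcal P_i,\mu_i,\mathcal U_i,\underline\beta_i,\bar\beta_i$.

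**Initialize:** any $\pi\in\mathcal P_i$ and $\widehat\beta\in[\underline\beta_i,\bar\beta_i]$.

**For** $k=1,2,\dots$:

1. Set $x^0=\pi$ and $a^0=\mathrm{Probe}(x^0,\epsilon)$.
2. For $j=0,\dots,K-1$:
   - *Narrow band.* Set $z^j=S_{j\epsilon}(x^j,a^j)$ and $q^0=a^j$.
   - *Wide band.* For $m=0,\dots,K-1$, set $\widetilde a^m=\mathrm{Probe}(S_{\rho_{j+1}}(z^j,q^m),\zeta)$ and then $q^{m+1}=S_{(m+1)\zeta}(q^m,\widetilde a^m)$.
   - Set $x^{j+1}=S_{\rho_{j+1}}(z^j,q^K)$ and $a^{j+1}=\mathrm{Probe}(x^{j+1},\epsilon)$.
3. Set $\pi$ to the value $\widehat p$ computed in the last probe. Run the holding phase and update $\widehat\beta$ by (7).

---

In step 2, $z^j$ is the price the seller intends to post, and $q^m$ is a rough running estimate of its best response. The seller leaves $z^j$ only as far as needed to stay within $\rho_{j+1}$ of $q^m$. All durations are deterministic, so the sellers' probes are simultaneous. The policy uses neither the horizon nor the rivals' prices.

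## 4 Regret Analysis

Our main result is the following.

**Theorem 4.1** (Regret of NB-BR). *Let Assumptions 2.1–2.3 hold. There are an integer $A$ and a constant $C$, depending only on $\kappa$, such that the following hold for all $N\ge2$ and $T\ge1$ when every seller runs NB-BR.*

*(a) With $\ell=\lceil\log N\rceil$,*
$$\max_i\operatorname{Reg}_i(T)\le\operatorname{Reg}_{\max}(T)\le C\big(\sqrt{T\log N}+T^{1/3}\log^6N\big).$$

*(b) With $\ell=1$, if Assumption 2.4 also holds,*
$$\max_i\operatorname{Reg}_i(T)\le C\big(\sqrt T+T^{1/3}\log^6N\big).$$

*(c) With either value of $\ell$, for every $t\ge C\log^9N$,*
$$\mathbb E\|\mathbf p^{(t)}-\mathbf p^\star\|_2^2\le CN\sqrt{\ell/t}.$$

**Proof Sketch.** The full proof is in Appendix C. Fix an epoch, and put $d_i=\widehat\beta_i-\beta_i$ and $\bar L=1-1/(2\kappa)$. Without demand noise, a probe at $\mathbf p$ would return
$$H_i(\mathbf p)=\Pi_i^W\,h_i\big(v_i(\mathbf p)+d_ip_i,\widehat\beta_i\big).$$
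The error $d_i$ can be of order $w$, while the narrow band widens by only $w/\Lambda$ per step. The next lemma resolves this mismatch. It shows that $\mathbf H$ contracts up to an error of *second* order in $\mathbf d$, and a boundary term that the margin $W$ usually removes.

**Lemma 4.2.** *There are $c_1,C_1>0$, depending only on $\kappa$, with the following property. Let $0\le W\le1/(2\kappa)$ and $\|\mathbf d\|_\infty\le c_1$, and put $\omega_i=2(C_1|d_i|-W)_+$. For all $\mathbf p,\mathbf p'\in\mathcal P$,*
$$\big\|\big(|\mathbf H(\mathbf p)-\mathbf H(\mathbf p')|-C_1\|\mathbf d\|_\infty^2-\boldsymbol\omega\big)_+\big\|_2\le\bar L\|\mathbf p-\mathbf p'\|_2.$$
*Under Assumption 2.4, this holds with $\boldsymbol\omega=\mathbf0$.*

The analysis of the bands is deterministic. For $0\le j\le K$, define the residual and its excess over the narrow band:
$$\mathbf r^j=\mathbf a^j-\mathbf x^j,\qquad e_i^j=\operatorname{sign}(r_i^j)\,(|r_i^j|-j\epsilon)_+.$$

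**Proposition 4.3.** *Suppose that $\bar L^{K-1}\kappa\sqrt N\le w$, and that $\boldsymbol\omega\ge\mathbf0$ satisfies $\epsilon+\|\boldsymbol\omega\|_\infty\le\zeta$. Suppose that any two probes of the epoch, with prices $\mathbf x,\mathbf x'$ and targets $\mathbf a,\mathbf a'$, satisfy*
$$\|(|\mathbf a-\mathbf a'|-\zeta)_+\|_2\le\bar L\|\mathbf x-\mathbf x'\|_2,\tag{8}$$
*and, when both are long,*
$$\|(|\mathbf a-\mathbf a'|-\epsilon-\boldsymbol\omega)_+\|_2\le\bar L\|\mathbf x-\mathbf x'\|_2.\tag{9}$$
*Then:*

*(i) $\|\mathbf r^j\|_\infty\le\rho_j+\sigma$ for $1\le j\le K$.*

*(ii) $\|\mathbf e^K\|_2\le w+2\kappa\|\boldsymbol\omega\|_2$.*

*(iii) $\|\mathbf e^j\|_2\le5\kappa\|\mathbf r^0\|_2+2\kappa\|\boldsymbol\omega\|_2$ for all $j$. Every price vector posted in iteration $j$ of step 2 is within Euclidean distance $2\kappa\|\mathbf e^j\|_2$ of $\mathbf x^j$.*

Lemma 4.2 gives (8) and (9) with high probability. By (i), the probes of an epoch then cost each seller $O(\Lambda^6w^{-4/3})$. By (ii), the holding phase costs seller $i$ at most $C\ell w^{-4}(w^2+d_i^2+\|\boldsymbol\omega\|_2^2)$. The expression in parentheses has mean $O(w^2)$ in case (b). In case (a), so does its maximum over $i$. Summing over epochs gives the regret bounds. ∎

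The leading terms in Theorem 4.1 cannot be improved.

**Theorem 4.4** (Lower bounds). *There is a universal $c>0$ such that, for each $N\ge2$, some family of linear Gaussian markets satisfying Assumptions 2.1–2.4 with $\kappa=2$ has the following property. For every $T\ge1$ and every policy, including one that observes all demands and sets all prices:*

*(a) some market in the family has $\operatorname{Reg}_{\max}(T)\ge c\min\{T,\sqrt{T\log N}\}$;*

*(b) some market in the family has both $\frac1N\sum_i\operatorname{Reg}_i(T)\ge c\sqrt T$ and $\sum_{t=1}^T\mathbb E\|\mathbf p^{(t)}-\mathbf p^\star\|_2^2\ge cN\sqrt T$.*

**Remark 4.5** (Optimality of NB-BR). For $T\ge\log^{36}N$, the two theorems give the following minimax rates, up to constants depending on $\kappa$.

| Criterion | Assumptions | Bracale et al. (2025) | Minimax rate |
|---|---|---|---|
| $\operatorname{Reg}_{\max}(T)$ | 2.1–2.3 | not considered | $\sqrt{T\log N}$ |
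| $\max_i\operatorname{Reg}_i(T)$ | 2.1–2.3 | $N^2\sqrt T\log T$ | between $\sqrt T$ and $\sqrt{T\log N}$ |
| $\max_i\operatorname{Reg}_i(T)$ | 2.1–2.4 | $N^2\sqrt T\log T$ | $\sqrt T$ |
| Cumulative squared distance to the NE | 2.1–2.3 | $N^2\sqrt T\log T$ | $N\sqrt T$ |

At every horizon, our regret bounds are $O(\sqrt T\log^6N)$.

**Remark 4.6** (Relation to the earlier proof). We use no result of Bracale et al. (2025), and we avoid two of its steps. First, it bounds $\operatorname{gap}_i$ by a multiple of $(\Gamma_i-p_i)^2$. This needs the first-order condition at the best response, a case covered by our part (b). Second, the proof of its Lemma C.2 uses $p_j^2[V^{-1}]_{jj}\le\mathbf p^\top V^{-1}\mathbf p$. This fails for $\mathbf p=(1,1)^\top$ and $V=I+t\mathbf p\mathbf p^\top$ with $t\ge2$.

**Remark 4.7** (Computation and tuning). Each seller stores $O(1)$ numbers and does $O(1)$ work per round, plus one scalar inversion and maximization per probe. Choosing $A$ requires a bound on $\kappa$. If $T$ is known, this requirement can be dropped at an arbitrarily slowly growing cost. Given $\varphi(T)\uparrow\infty$, tune the policy for a value $\kappa(T)\uparrow\infty$ that grows slowly enough for the constant in Theorem 4.1 to be eventually at most $\varphi(T)$. The regret bounds then hold with an extra factor $\varphi(T)$, since the excluded horizons are bounded in terms of $\kappa$ and $\varphi$.

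**Convergence to Nash Equilibrium.** Part (c) concerns the prices actually posted, including those in probes and tests. With $\ell=1$, and without Assumption 2.4, it gives
$$\sum_{t=1}^T\mathbb E\|\mathbf p^{(t)}-\mathbf p^\star\|_2^2\lesssim N\big(\sqrt T+\log^9N\big).$$

## 5 Limitations and future directions

The guarantees assume that all sellers run NB-BR on a common calendar. Tests are private and spread over the horizon, but revision dates are shared. It would be useful to know whether asynchronous revisions permit the same rates. We have not optimized the lower-order term, and its logarithmic factor is large.

Without Assumption 2.4, a factor $\sqrt{\log N}$ remains between our bounds on $\max_i\operatorname{Reg}_i(T)$. That factor is necessary for $\operatorname{Reg}_{\max}(T)$. We do not know whether binding constraints can also force it on the expected regret of a single seller.

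---

# Appendix

## A Proof of Proposition 4.3

Note that $\mathbf e^j=\mathbf z^j-\mathbf x^j$ for $j<K$, and that $\|\mathbf e^j\|_2\le\kappa\sqrt N$ for all $j$.

**STEP 1: The wide band.** Fix $j<K$. For $0\le m\le K$, put $\widetilde{\mathbf x}^m=S_{\rho_{j+1}}(\mathbf z^j,\mathbf q^m)$. Then $\widetilde{\mathbf x}^K=\mathbf x^{j+1}$. Also $\widetilde{\mathbf x}^0=\mathbf z^j$, because $\|\mathbf z^j-\mathbf a^j\|_\infty\le j\epsilon\le\rho_{j+1}$.

Set $\widetilde{\mathbf a}^K=\mathbf a^{j+1}$ and $(\widetilde{\mathbf x}^{-1},\widetilde{\mathbf a}^{-1})=(\mathbf x^j,\mathbf a^j)$. For $-1\le m\le K$, the pair $(\widetilde{\mathbf x}^m,\widetilde{\mathbf a}^m)$ then consists of the price and target of a probe. For $0\le m\le K$, define
$$\delta_m=\big\|\big(|\mathbf q^m-\widetilde{\mathbf a}^m|-(m+1)\zeta\big)_+\big\|_2.$$
By construction, $\|\mathbf q^m-\widetilde{\mathbf a}^{m-1}\|_\infty\le m\zeta$. The triangle inequality and (8) give
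$$\delta_m\le\big\|\big(|\widetilde{\mathbf a}^m-\widetilde{\mathbf a}^{m-1}|-\zeta\big)_+\big\|_2\le\bar L\|\widetilde{\mathbf x}^m-\widetilde{\mathbf x}^{m-1}\|_2.$$
For $m<K$, we also have $\|\widetilde{\mathbf x}^{m+1}-\widetilde{\mathbf x}^m\|_2\le\|\mathbf q^{m+1}-\mathbf q^m\|_2=\delta_m$. Since $\widetilde{\mathbf x}^0-\widetilde{\mathbf x}^{-1}=\mathbf e^j$, induction yields
$$\delta_m\le\bar L^{m+1}\|\mathbf e^j\|_2,\qquad\|\widetilde{\mathbf x}^m-\mathbf x^j\|_2\le\frac{\|\mathbf e^j\|_2}{1-\bar L}=2\kappa\|\mathbf e^j\|_2.\tag{10}$$

In particular $\delta_K\le w\le\zeta$, so $\|\mathbf q^K-\mathbf a^{j+1}\|_\infty\le(K+2)\zeta=\sigma$. Since $\|\mathbf x^{j+1}-\mathbf q^K\|_\infty\le\rho_{j+1}$, this proves (i).

Let $\mathbf n=\mathbf x^{j+1}-\mathbf z^j$ be the displacement caused by the wide band. If $n_i\ne0$, then $x_i^{j+1}=q_i^K-\operatorname{sign}(n_i)\rho_{j+1}$. Hence $\operatorname{sign}(n_i)r_i^{j+1}\ge\rho_{j+1}-\sigma=\rho_j+2\sigma$. Together with (i), this gives, for $j\ge1$,
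$$n_i\ne0\quad\Longrightarrow\quad\operatorname{sign}(n_i)\,r_i^{j+1}\ge|r_i^j|+\sigma.\tag{11}$$

**STEP 2: The narrow band.** Write $\mathbf e=\mathbf e^j$, so that $\mathbf x^{j+1}-\mathbf x^j=\mathbf e+\mathbf n$. By (9), we can decompose
$$\mathbf a^{j+1}-\mathbf a^j=\mathbf g+\boldsymbol\nu,\qquad\|\mathbf g\|_2\le\bar L\|\mathbf e+\mathbf n\|_2,\qquad|\nu_i|\le\epsilon+\omega_i\le\zeta.$$
With $\mathbf s=\mathbf g-\mathbf n$, we have
$$\mathbf r^{j+1}=(\mathbf r^j-\mathbf e)+\boldsymbol\nu+\mathbf s,\qquad|r_i^j-e_i|=|r_i^j|-|e_i|\le j\epsilon.\tag{12}$$
It follows that $|\mathbf e^{j+1}|\le|\mathbf s|+\boldsymbol\omega$.

Suppose $j\ge1$. If $n_i\neq0$, then (11) and (12) give
$$\operatorname{sign}(n_i)s_i\ge|r_i^j|+\sigma-(|r_i^j|-|e_i|)-\zeta\ge|e_i|.$$
Thus $n_is_i\ge|n_ie_i|$ for every $i$, and
$$g_i^2-\bar L^2(e_i+n_i)^2=s_i^2-\bar L^2e_i^2+2n_i(s_i-\bar L^2e_i)+(1-\bar L^2)n_i^2\ \ge\ s_i^2-\bar L^2e_i^2.$$
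The left side has a nonpositive sum over $i$. Therefore $\|\mathbf s\|_2\le\bar L\|\mathbf e\|_2$, and
$$\|\mathbf e^{j+1}\|_2\le\bar L\|\mathbf e^j\|_2+\|\boldsymbol\omega\|_2\qquad(1\le j<K).\tag{13}$$
Iterating from $\|\mathbf e^1\|_2\le\kappa\sqrt N$ proves (ii).

For $j=0$, (10) gives $\|\mathbf s\|_2\le\|\mathbf g\|_2+\|\mathbf n\|_2\le5\kappa\|\mathbf e^0\|_2$. As $\mathbf e^0=\mathbf r^0$, we get $\|\mathbf e^1\|_2\le5\kappa\|\mathbf r^0\|_2+\|\boldsymbol\omega\|_2$. Now (13) and (10) prove (iii). ∎

## B Proof of Lemma 4.2

Let $V_i=v_i(\mathcal P)$, a compact interval. The marginal revenue is
$$F_i(p,v,\beta)=\mu_i(v-\beta p)-\beta p\,\mu_i'(v-\beta p).$$
We use the following standard consequence of first-order optimality.

> $(\ast)$ If two $\xi$-strongly concave functions on a compact interval have derivatives that differ by at most $\delta$, then their maximizers differ by at most $\delta/\xi$.

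We also need the next lemma, proved in Appendix E.

**Lemma B.1.** *There is $C_0\ge1$, depending only on $\kappa$, such that:*

*(i) The demand noise is conditionally sub-Gaussian with variance proxy $\kappa$, and $\|\boldsymbol\gamma_i\|_1\le\kappa^3$.*

*(ii) The first and second partial derivatives of $F_i$ are bounded by $C_0$ whenever $|p|,|\beta|\le\kappa+1$.*

*(iii) We have $\partial_pF_i\le-1/(2\kappa)$ within sup-distance $1/C_0$ of $\mathcal P_i\times V_i\times\{\beta_i\}$. Within sup-distance $1/C_0$ of $V_i\times\{\beta_i\}$, the function $h_i$ is $C_0$-Lipschitz in each argument. Under Assumption 2.4, both statements also hold with $\mathcal Q_i$ in place of $\mathcal P_i$.*

*(iv) On $\mathcal P$, we have $\|\boldsymbol\Gamma(\mathbf p)-\boldsymbol\Gamma(\mathbf p')\|_\infty\lesssim\|\mathbf p-\mathbf p'\|_\infty$ and $\operatorname{gap}_i(\mathbf p)\lesssim|p_i-\Gamma_i(\mathbf p)|\lesssim1$.*

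Fix $\mathbf p,\mathbf p'$ and a seller $i$, whose index we mostly omit. Put
$$s=dp_i,\qquad h(v)=h(v,\beta),\qquad\widehat h(v)=h(v+s,\widehat\beta).$$
Take $c_1\le1/(2\kappa C_0)$ small enough that all points below lie in the neighborhoods of Lemma B.1(iii). Take $C_1\ge(\kappa+1)C_0$, so that
$$|\widehat h(v)-h(v)|\le C_1|d|\qquad(v\in V).\tag{14}$$

**STEP 1: Intervals on which the first-order condition holds.** Let $J=[v_1,v_2]\subseteq V$ be such that $F(h(v),v,\beta)=0$ on $J$. We claim that
$$|\widehat h(v_2)-\widehat h(v_1)|\le\Big(1+\frac1{4\kappa}\Big)\int_J|h'|+Cd^2.\tag{15}$$

Let $f(v)=-(\partial_vF/\partial_pF)(h(v),v,\beta)$. By Lemma B.1, $f$ is bounded by $M$ and is $M$-Lipschitz, for some $M\lesssim1$. Differentiating the first-order condition gives $h'=f$ almost everywhere on $J$. For $v\in J$, define
$$\widetilde p(v)=\frac\beta{\widehat\beta}\big(h(v)+sf(v)\big).$$
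The function $F$ depends on $p$ and $\beta$ only through their product. Hence
$$F(\widetilde p(v),v+s,\widehat\beta)=F\big(h(v)+sf(v),v+s,\beta\big)=O(d^2),$$
because the constant and linear terms of the Taylor expansion in $s$ vanish.

Subtract $p\,F(\widetilde p(v),v+s,\widehat\beta)$ from the function $p\mapsto p\mu(v+s-\widehat\beta p)$. The result is strongly concave on an interval containing $\mathcal P_i$ and $\widetilde p(v)$, and it is stationary at $\widetilde p(v)$. Its maximizer on $\mathcal P_i$ is therefore $\Pi_{\mathcal P_i}\widetilde p(v)$. By $(\ast)$, $|\widehat h(v)-\Pi_{\mathcal P_i}\widetilde p(v)|\lesssim d^2$. With $\Delta=|f(v_2)-f(v_1)|$, we obtain
$$|\widehat h(v_2)-\widehat h(v_1)|\le\frac\beta{\widehat\beta}\Big(\int_J|f|+|s|\Delta\Big)+Cd^2.$$

We bound $\Delta$ by a Landau–Kolmogorov type argument. The interval $J$ has length at least $\Delta/M$, and $|f|\ge\Delta/2$ at one of its endpoints. Since $f$ is $M$-Lipschitz, $\int_J|f|\ge\Delta^2/(8M)$. Thus
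$$|s|\Delta\le|s|\Big(8M\int_J|f|\Big)^{1/2}\le\frac1{8\kappa}\int_J|f|+16\kappa Ms^2.$$
For $c_1$ small, $(\beta/\widehat\beta)(1+\frac1{8\kappa})\le1+\frac1{4\kappa}$. This proves (15). Enlarge $C_1$ so that it is at least the constant in (15).

**STEP 2: Binding constraints.** Let $I$ be the interval with endpoints $v=v_i(\mathbf p)$ and $v'=v_i(\mathbf p')$. We show that
$$|\Pi^W\widehat h(v)-\Pi^W\widehat h(v')|\le\Big(1+\frac1{4\kappa}\Big)\int_I|h'|+C_1d^2+\omega.\tag{16}$$
We may assume that the left side exceeds $\omega$. Remove a piece of length $\omega/2$ from each end of the segment joining $\Pi^W\widehat h(v)$ and $\Pi^W\widehat h(v')$. What remains is a nondegenerate segment $[q_1,q_2]$ lying between $\widehat h(v)$ and $\widehat h(v')$. Since $W+\omega/2\ge C_1|d|$, it is contained in $[\underline p+C_1|d|,\ \bar p-C_1|d|]$.

By continuity, there is an interval $J\subseteq I$ whose endpoints are mapped by $\widehat h$ to $q_1$ and $q_2$, and whose interior is mapped into $(q_1,q_2)$. By (14), $h$ takes values in $(\underline p,\bar p)$ on the interior of $J$. The first-order condition therefore holds there, and by continuity on all of $J$. Applying (15) to $J$ proves (16).

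**STEP 3: Summing over sellers.** Replacing $d_ip_i'$ by $d_ip_i$ in the definition of $H_i(\mathbf p')$ changes it by at most $C_0|d_i||p_i-p_i'|$. So (16) gives $|H_i(\mathbf p)-H_i(\mathbf p')|\le g_i+C_1d_i^2+\omega_i$, where
$$g_i=\Big(1+\frac1{4\kappa}\Big)\int_0^1\Big|\frac{d}{d\lambda}\Gamma_i\big(\mathbf p+\lambda(\mathbf p'-\mathbf p)\big)\Big|\,d\lambda+C_0c_1|p_i-p_i'|.$$
The curve $\lambda\mapsto\boldsymbol\Gamma(\mathbf p+\lambda(\mathbf p'-\mathbf p))$ has Euclidean speed at most $L\|\mathbf p-\mathbf p'\|_2$. By Minkowski's integral inequality, for $c_1\le1/(4\kappa C_0)$,
$$\|\mathbf g\|_2\le\Big[\Big(1+\frac1{4\kappa}\Big)\Big(1-\frac1\kappa\Big)+C_0c_1\Big]\|\mathbf p-\mathbf p'\|_2\le\bar L\|\mathbf p-\mathbf p'\|_2.$$
This proves the first assertion.

Under Assumption 2.4, define $h$ and $\widehat h$ by maximizing over $\mathcal Q_i$ instead. By concavity, this does not change $\Pi^W\widehat h$. Step 1, with $\mathcal Q_i$ in place of $\mathcal P_i$, now applies to $J=I$ and gives (16) with $\omega=0$. Step 3 applies with $\widetilde{\boldsymbol\Gamma}$ in place of $\boldsymbol\Gamma$. ∎

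## C Proof of Theorem 4.1

We use the following bound on the slope estimates, proved in Appendix E.

**Lemma C.1.** *There is $C_2$, depending only on $\kappa$, such that the estimate used in any epoch $k\ge2$ satisfies, for all $i$ and $z\ge0$,*
$$\mathbb P\big(|d_i|>C_2w(1+\sqrt{z/\ell})\big)\le8e^{-z}.$$
*In particular, $\mathbb E\,d_i^2\lesssim w^2$.*

The constants $c_1,C_0,C_1,C_2$ do not depend on $A$. Fix an integer
$$A\ge\max\{2\kappa,\ 2C_1C_2,\ 96\kappa^3C_0^2\}$$
large enough that $\bar L^{K-1}\kappa\sqrt N\le w$ in every epoch. Such an $A$ can be chosen depending only on $\kappa$, since $\bar L^{K-1}\le e^{-A\Lambda/(4\kappa)}$ and $\sqrt N/w\le e^{\Lambda/2}$. In part (b), set $\boldsymbol\omega=\mathbf0$. Otherwise define $\boldsymbol\omega$ by the formula in Lemma 4.2.

**STEP 1: Early epochs.** Let $c_2\in(0,A^{-2}]$ be a small constant, fixed in Step 2. Let $k_0$ be the smallest positive integer such that $w_k\Lambda_k^2\le c_2$ for all $k\ge k_0$. Then $k_0\ge2$. The inequality fails at $k_0-1$, which gives $2^{k_0}\lesssim\log^4N$. For $k\ge k_0$,
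$$W=Aw=K\epsilon,\qquad w\sqrt\Lambda\le c_2^{1/3}\zeta,\qquad w^2\Lambda\le c_2\epsilon,\qquad\Lambda^4\le2^k.\tag{17}$$

In any epoch, the long probes take $O(\Lambda^4w^{-2})$ rounds in total. The short probes take $O(\Lambda^3w^{-4/3})$ rounds, and the holding phase takes $\ell w^{-4}$. Hence, for $k\ge k_0$,
$$\text{epochs }1,\dots,k\text{ together last }O(\ell4^k)\text{ rounds}.\tag{18}$$
In particular, the first $k_0$ epochs last $O(\log^9N)$ rounds. Their contribution to $\max_iR_i(T)$ is
$$O(\min\{T,\log^9N\})=O(T^{1/3}\log^6N).$$

**STEP 2: The good event.** For $k\ge k_0$, let $\mathcal G_k$ be the event that, in epoch $k$:

- $\|\mathbf d\|_\infty\le3C_2w\sqrt\Lambda$;
- every probe, with price vector $\mathbf x$ and accuracy $\delta$, has $|\widehat u_i-u_i(\mathbf x)|\le\delta/(4C_0)$ for all $i$.

By Lemma C.1 with $z=3\Lambda$, the first condition fails with probability at most $8Ne^{-3\Lambda}$. Prices are constant during a probe, and $\phi_i$ is $\kappa$-Lipschitz. So, conditionally on the past, the second condition fails for a given seller and probe with probability at most
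$$2\exp\big(-A\Lambda/(32\kappa^3C_0^2)\big)\le2e^{-3\Lambda}.$$
There are $K^2+K+1$ probes. Therefore
$$\mathbb P(\mathcal G_k^c)\lesssim N\Lambda^2e^{-3\Lambda}\lesssim w^2.\tag{19}$$

By (17), we can fix $c_2$ so small that, on $\mathcal G_k$,
$$\|\mathbf d\|_\infty\le c_1,\qquad C_1\|\mathbf d\|_\infty^2\le\epsilon/2,\qquad\epsilon+\|\boldsymbol\omega\|_\infty\le\zeta/2.$$
In a probe, $\widehat v_i=v_i(\mathbf x)+d_ix_i+(\widehat u_i-u_i(\mathbf x))$. On $\mathcal G_k$, Lemma B.1(iii) therefore gives $\|\mathbf a-\mathbf H(\mathbf x)\|_\infty\le\delta/4$. Together with Lemma 4.2, this proves (8) and (9), so Proposition 4.3 applies. Moreover, every long probe satisfies
$$|\widehat v_i-v_i(\mathbf x)|+|a_i-\Gamma_i(\mathbf x)|\lesssim w+|d_i|\lesssim\zeta,\qquad|\widehat p_i-a_i|\le Aw.\tag{20}$$

**STEP 3: Regret in one epoch.** Let $k>k_0$, and work on $\mathcal G_{k-1}\cap\mathcal G_k$.

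*Probes.* By Proposition 4.3(i) and (20),
$$\|\mathbf x^j-\boldsymbol\Gamma(\mathbf x^j)\|_\infty\lesssim\Lambda^2\zeta\quad(1\le j\le K),\qquad\|\boldsymbol\pi-\mathbf x^K\|_\infty\lesssim\Lambda^2\zeta,$$
where $\boldsymbol\pi$ is the holding price of the epoch. By Lemma B.1(iv), also $\|\boldsymbol\pi-\boldsymbol\Gamma(\boldsymbol\pi)\|_\infty\lesssim\Lambda^2\zeta$. These bounds use only the good event of their own epoch. Applying the last one in epoch $k-1$ thus covers $j=0$ in epoch $k$.

By Lemma B.1(iv), each round of a long probe costs $O(\Lambda^2\zeta)$, and each round of a short probe costs $O(1)$. The probes therefore cost each seller $O(\Lambda^6w^{-4/3})$.

*Holding phase.* By Proposition 4.3(ii) and (20),
$$\|\boldsymbol\pi-\mathbf x^K\|_\infty\le Aw+K\epsilon+\|\mathbf e^K\|_2\lesssim w+\|\boldsymbol\omega\|_2.$$
Let $X_i^{(t)}=\sum_{j\ne i}|\gamma_{ij}|\,\mathbb I\{j\text{ tests in round }t\}$. Each seller tests exactly $2\ell w^{-2}$ times, and $\|\boldsymbol\gamma_i\|_1\le\kappa^3$. Hence, on every sample path, $\sum_t(X_i^{(t)})^2\lesssim\ell w^{-2}$.

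Consider a round in which seller $i$ does not test. It posts $\pi_i=h_i(\widehat v_i,\widehat\beta_i)$, where $\widehat v_i$ comes from the last probe. By (20) and Lemma B.1(i)–(ii),
$$\chi:=\big|F_i(\pi_i,v_i(\mathbf p^{(t)}),\beta_i)-F_i(\pi_i,\widehat v_i,\widehat\beta_i)\big|\lesssim w+|d_i|+\|\boldsymbol\omega\|_2+X_i^{(t)}.$$
Optimality of $\pi_i$ for the estimated revenue gives $F_i(\pi_i,\widehat v_i,\widehat\beta_i)(p-\pi_i)\le0$ for all $p\in\mathcal P_i$. By strong concavity of the true revenue,
$$\operatorname{gap}_i(\mathbf p^{(t)})\le\max_{p\in\mathcal P_i}\Big\{\chi|p-\pi_i|-\frac{(p-\pi_i)^2}{2\kappa}\Big\}\le\frac{\kappa\chi^2}2.$$
This holds whether or not a price constraint binds. The seller's own tests cost $O(\ell w^{-2})$.

Thus the regret $R_{i,k}$ of seller $i$ in epoch $k$ satisfies, simultaneously for all $i$,
$$R_{i,k}\lesssim\Lambda^6w^{-4/3}+\ell w^{-4}\big(w^2+d_i^2+\|\boldsymbol\omega\|_2^2\big).\tag{21}$$

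**STEP 4: Regret bounds.** In part (b), $\boldsymbol\omega=\mathbf0$ and $\mathbb E\,d_i^2\lesssim w^2$.

In part (a), apply Lemma C.1 with $z=\ell(1+y)^2\ge\log N+y^2$. It gives
$$\mathbb P\big(|d_i|>C_2w(2+y)\big)\le8e^{-y^2}/N\qquad(y\ge0).$$
Integrating and summing over $i$, we get $\mathbb E\sum_i(|d_i|-2C_2w)_+^2\lesssim w^2$. Since $W=Aw\ge2C_1C_2w$, this implies
$$\mathbb E\|\mathbf d\|_\infty^2+\mathbb E\|\boldsymbol\omega\|_2^2\lesssim w^2.$$

By (18) and (19), the complement of $\mathcal G_{k-1}\cap\mathcal G_k$ contributes $O(\ell w^{-2})$ to $\mathbb E\max_iR_{i,k}$. So (21) bounds $\mathbb E\max_iR_{i,k}$ in part (a), and $\mathbb E\,R_{i,k}$ in part (b), by
$$C\big(\ell2^k+\Lambda_k^6\,2^{2k/3}\big).$$
Gaps are nonnegative, so we may run the last epoch to completion. Every epoch $k\ge2$ that starts by round $T$ has $\ell4^{k-1}\le T$. Summing over these epochs and adding the contribution from Step 1 gives
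$$O\big(\sqrt{\ell T}+T^{1/3}\log^6T+T^{1/3}\log^6N\big).$$
Since $T^{1/3}\log^6T\lesssim\sqrt T$, parts (a) and (b) follow.

**STEP 5: Convergence to the NE.** Let $Z_k=\sqrt N\,w+\|\mathbf d\|_2$ in epoch $k$. Then $\|\boldsymbol\omega\|_2\lesssim Z_k$ and $\mathbb EZ_k^2\lesssim Nw^2$. On $\mathcal G_k$, (4) and (20) give
$$\|\mathbf x^j-\mathbf p^\star\|_2\lesssim\|\mathbf r^j\|_2+Z_k\lesssim\|\mathbf e^j\|_2+Z_k.\tag{22}$$
We also have $\|\boldsymbol\pi-\mathbf x^K\|_2\le2Aw\sqrt N+\|\mathbf e^K\|_2$. So Proposition 4.3(ii) gives $\|\boldsymbol\pi-\mathbf p^\star\|_2\lesssim Z_k$ on $\mathcal G_k$.

Now let $k>k_0$ and work on $\mathcal G_{k-1}\cap\mathcal G_k$. The last bound, applied in epoch $k-1$, gives $\|\mathbf x^0-\mathbf p^\star\|_2\lesssim Z_{k-1}$. Hence $\|\mathbf r^0\|_2\lesssim Z_{k-1}+Z_k$, by (20) and contraction. By Proposition 4.3(iii) and (22), every price vector posted in a probe of epoch $k$ is within $C(Z_{k-1}+Z_k)$ of $\mathbf p^\star$.

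In a holding round, each seller tests with probability $2w^2$, so $\mathbb E\|\mathbf p^{(t)}-\boldsymbol\pi\|_2^2\lesssim Nw^2$. By (19), the failure of the good events contributes $O(Nw^2)$ to the mean squared error. Thus, for every round $t$ of epoch $k$,
$$\mathbb E\|\mathbf p^{(t)}-\mathbf p^\star\|_2^2\lesssim N2^{-k}\lesssim N\sqrt{\ell/t},$$
where the last step uses (18). By Step 1, this covers all $t\ge C\log^9N$. ∎

## D Proof of Theorem 4.4

We combine an uninformative price with the methods of Assouad and Fano (Tsybakov, 2009, Chapter 2). With indices modulo $N$, let $\mathcal P_i=[\frac12,\frac32]$ and
$$y_i=2-p_i-\Delta_i(p_i-p_{i+1})+\eta_i,\qquad\Delta_i\in[0,\tfrac14],$$
where the $\eta_i$ are independent standard Gaussians. This is model (1) with $\mu_i(u)=u+2$.

Let $\Theta_i$ be given by $\beta_i\in[1,\frac54]$ and $\gamma_{i,i+1}\in[0,\frac14]$, with all other cross-sensitivities zero. Then $0\le\mu_i\le2$ on $\mathcal U_i$, and $\xi_i=2$. The best responses are interior, and
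$$\Gamma_i(\mathbf p)=1-\frac{\Delta_i(2-p_{i+1})}{2(1+\Delta_i)}\in\Big[1-\Delta_i,\ 1-\frac{\Delta_i}5\Big],\qquad\operatorname{gap}_i(\mathbf p)=(1+\Delta_i)(p_i-\Gamma_i(\mathbf p))^2.$$
We may take $L=1/10$. So Assumptions 2.1–2.4 hold with $\kappa=2$.

Restrict to $\Delta_i\in\{0,\Delta\}$, where $\Delta$ is chosen below. Let $P$ and $P'$ be the laws of the full history in two markets that differ only in $\Delta_i$. We have $|p_i-p_{i+1}|\le|p_i-\Gamma_i|+|p_{i+1}-\Gamma_{i+1}|+\Delta$. The chain rule for relative entropy then gives
$$\mathrm{KL}(P\|P')=\frac{\Delta^2}2\,\mathbb E_P\sum_{t=1}^T\big(p_i^{(t)}-p_{i+1}^{(t)}\big)^2\le\frac32\Delta^2\big(\operatorname{Reg}_i(T)+\operatorname{Reg}_{i+1}(T)+T\Delta^2\big),\tag{23}$$
with regrets computed under $P$.

Guess that $\Delta_i=\Delta$ if seller $i$'s average price is at most $1-\Delta/10$, and guess $\Delta_i=0$ otherwise. If the guess is wrong, the time average of $p_i-\Gamma_i$ has absolute value at least $\Delta/10$. By Jensen's inequality,
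$$\text{a wrong guess for }i\text{ implies }R_i(T)\ge T\Delta^2/100.\tag{24}$$

**Part (b).** Take $\Delta=\frac14T^{-1/4}$, and average over $i\in[N]$ and the markets in $\{0,\Delta\}^N$. Suppose that the average of $\operatorname{Reg}_i(T)$ is below $T\Delta^2/400$. By (24) and Markov's inequality, the average probability of a wrong guess is below $1/4$.

On the other hand, the average divergence in (23) is at most $2T\Delta^4=1/128$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P$ and $P'$ is at most $1/16$. The average probability of a wrong guess is then at least $\frac12(1-\frac1{16})$, a contradiction.

So some market has $\frac1N\sum_i\operatorname{Reg}_i(T)\ge\sqrt T/6400$. The bound on the distance to the NE follows from
$$\sum_i\operatorname{gap}_i(\mathbf p)\le\tfrac54\|\mathbf p-\boldsymbol\Gamma(\mathbf p)\|_2^2\le\tfrac54(1+L)^2\|\mathbf p-\mathbf p^\star\|_2^2.$$

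**Part (a).** For $N\le3$, the claim follows from (b). For $N\ge4$, take $\Delta=\frac14\min\{1,((\log N)/T)^{1/4}\}$. Let $P_i$ be the law when only $\Delta_i$ is nonzero, and let $P_0$ be the law when all are zero.

Suppose that $\operatorname{Reg}_{\max}(T)<T\Delta^2/400$ under every $P_i$, $i\in[N]$. By (24) and Markov's inequality, all $N$ guesses are right with probability at least $3/4$. They then identify $i$.

By (23), $\mathrm{KL}(P_i\|P_0)\le2T\Delta^4\le(\log N)/128$. Fano's inequality bounds the probability of identifying a uniformly drawn $i$ by
$$\frac{N^{-1}\sum_i\mathrm{KL}(P_i\|P_0)+\log2}{\log N}\le\frac1{128}+\frac12<\frac34.$$
This is a contradiction. So some market has $\operatorname{Reg}_{\max}(T)\ge\min\{T,\sqrt{T\log N}\}/6400$. ∎

## E Proofs of Lemmas B.1 and C.1

**Proof of Lemma B.1.** For any natural parameter $u\in\mathbb R$, the centered demand $\eta$ satisfies
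$$\log\mathbb Ee^{\lambda\eta}=b_i(u+\lambda)-b_i(u)-\lambda b_i'(u)\le\kappa\lambda^2/2.$$
By Assumption 2.2, the interval $\mathcal U_i$ has length at most $B_i/c_{\mu_i}\le\kappa^2$. It contains $u_i(\mathcal P)$, whose length is at least $\sum_{j\neq i}|\gamma_{ij}|D_j\ge\|\boldsymbol\gamma_i\|_1/\kappa$. This proves (i).

A log-partition function that is finite on $\mathbb R$ is smooth. Its derivatives are cumulants, so $\mu_i''(u)=\mathbb E\eta^3$ and $\mu_i'''(u)=\mathbb E\eta^4-3(\mathbb E\eta^2)^2$. The sub-Gaussian bound makes both $O(1)$, uniformly in $u\in\mathbb R$. The first and second derivatives of $F_i$ are combinations of $\mu_i',\mu_i'',\mu_i'''$ with coefficients polynomial in $p$ and $\beta$. This proves (ii).

Strong concavity gives $\partial_pF_i\le-1/\kappa$ on $\mathcal P_i\times V_i\times\{\beta_i\}$. By (ii), the bound $-1/(2\kappa)$ holds on a neighborhood whose radius depends only on $\kappa$. There, (ii) and $(\ast)$ give the Lipschitz property of $h_i$. The argument for $\mathcal Q_i$ is the same. Enlarging $C_0$ proves (iii).

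The first claim of (iv) follows from (i) and (iii). The second holds because $|F_i|\le\kappa+\kappa^3$ on $\mathcal P_i\times V_i\times\{\beta_i\}$. ∎

**Proof of Lemma C.1.** Condition on the history before the holding phase of epoch $k-1$. Let $\boldsymbol\pi$ be the holding price of that phase. It has $n=\ell2^{k-1}=\ell/(2w^2)$ windows.

In each window, the lower test of seller $i$ yields
$$\mu_i\big(v_i(\mathbf p^{(t)})-\beta_i\underline p_i\big)+\eta_i^{(t)}.$$
The first terms depend only on the sellers' draws of test rounds. They are therefore i.i.d. across windows, and they lie in $[0,\kappa]$. A given rival tests in the same round with probability $2/2^{k-1}=4w^2$. Since $\|\boldsymbol\gamma_i\|_1\le\kappa^3$, the common mean of these terms is within $Cw^2$ of $\mu_i(v_i(\boldsymbol\pi)-\beta_i\underline p_i)$.

Given all the draws, the noise terms form a sub-Gaussian martingale difference sequence. Hoeffding's inequality and the martingale Chernoff bound show that, with probability at least $1-4e^{-z}$,
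$$\big|Y_i^--\mu_i\big(v_i(\boldsymbol\pi)-\beta_i\underline p_i\big)\big|\lesssim w^2+\sqrt{z/n}\lesssim w\big(1+\sqrt{z/\ell}\big).$$
The same holds for $Y_i^+$ with $\bar p_i$ in place of $\underline p_i$. The right side of (7) is $\kappa^2$-Lipschitz in each of $Y_i^-$ and $Y_i^+$, and it equals $\beta_i$ at the two reference values. This proves the tail bound. Integrating it gives $\mathbb E\,d_i^2\lesssim w^2$. ∎
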